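# INFERENCE ON COUNTERFACTUAL DISTRIBUTIONS IN A MODEL THAT NESTS QUANTILE AND DISTRIBUTION REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-based counterfactual analysis begins with a choice among classical, quantile, duration, and distribution regression. All four are special cases of the equation $X'\gamma(Y)=X'\beta(U)$, where $U$ is the conditional rank and both coefficient curves are unknown. We impose this model on a compact range of ranks and outcome levels, with a bound on heteroscedasticity, and construct confidence bands for counterfactual distributions that are valid in finite samples. Suppose that the true curves are continuously differentiable and give positive densities, that one regressor is continuously distributed with a nonzero effect, and that certain design conditions hold. Then, inside that range, the bands have width of order $n^{-1/2}$ and the conditional distribution is estimable at this rate in the supremum norm. If the curves are also unique up to location and scale, a one-step estimator obeys a functional central limit theorem and a multiplier bootstrap is valid. Uniqueness fails at smooth transformation models. There we prove that the conditional distribution has no regular estimator, although the bands keep their coverage and rate.

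Key Words: Counterfactual distribution, quantile regression, distribution regression, transformation model, uniform inference

JEL Classification: C14, C21

## 1. Introduction

To predict the wage distribution under a different composition of the workforce, a researcher needs a model of wages given worker characteristics. Some forces are naturally indexed by rank: the return to schooling may be higher for workers near the top of their conditional distribution. Others are indexed by level: a minimum wage compresses pay near a given dollar amount. Quantile regression lets coefficients vary with the rank, and distribution regression lets them vary with the level. Neither model contains the other, and both kinds of force may be present in the same data.

Chernozhukov, Fernández-Val, and Melly (2009, 2013; CFM hereafter) reduce inference on counterfactual distributions to one requirement, their Condition D: the estimated conditional distribution must obey a functional central limit theorem at rate $\sqrt n$. They verify it separately for classical, quantile, duration, and distribution regression. The user must still choose one of these models, together with a scale for the outcome or a link function.

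This paper studies the model
$$X'\gamma(Y)=X'\beta(U),\qquad U\sim U(0,1)\ \text{independently of }X, \tag{1.1}$$
in which $\beta$ and $\gamma$ are both unknown vector-valued curves. It contains all four regressions, with arbitrary scales and links. We impose it on a compact window of ranks and levels, with a bound on heteroscedasticity, and obtain three results.

First, we give confidence bands with finite-sample coverage throughout the model. Inside the window they have width $O_P(n^{-1/2})$ at every distribution that meets Condition C below. That condition asks for continuously differentiable curves with positive densities, one continuous regressor with a nonzero effect, and nonsingular design matrices.

Second, if the curves are also unique up to location and scale, a one-step estimator satisfies Condition D and can be bootstrapped. When the covariates have a positive continuous density on a convex set, uniqueness holds at every quantile or distribution regression that meets Condition C and is not a single-index model.

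Third, uniqueness fails at smooth location and transformation models, where no estimator of the conditional distribution is regular. The first result continues to apply there.

The main difficulty is that neither curve can be estimated one point at a time. The equation for $\beta(u)$ involves $\gamma$ over an interval of levels, and conversely. We resolve this with a stability inequality. It bounds the supremum distance from the truth to any member of the model, however rough, by that member's violation of the moment conditions of the two regressions.

Quantile regression is due to Koenker and Bassett (1978), and Machado and Mata (2005) used it for decompositions. Foresi and Peracchi (1995) developed distribution regression, and Koenker, Leorato, and Peracchi (2013) compared the two. Kato and Sasaki (2026) show that the choice between them matters for infinitesimal policy changes. Hothorn, Kneib, and Bühlmann (2014) and Spady and Stouli (2020) allow covariate-dependent transformations with a known link. Mu and He (2007) combine quantile regression with a parametric transformation.

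The closest root-$n$ results are those of Horowitz (1996) and Chen (2002). They treat an unknown transformation with an unknown error distribution, which is the case of (1.1) in which only the intercepts vary. We know of no root-$n$ theory when all coordinates of both curves vary.

We borrow several tools. Our linearized operator is a matrix version of that of Breiman and Friedman (1985). The distance is in the spirit of Yatracos (1985), the test inversion follows Chernozhukov, Hansen, and Jansson (2009), and the sample splitting follows Schick (1986).

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2. Methods for Counterfactual Analysis

**2.1. Counterfactual distributions.** We observe $n$ independent draws of $(X,Y)$ from a distribution $P$, with empirical distribution $P_n$. The vector $X$ has compact support $\mathcal X\subset\mathbb R^p$, its first coordinate is one, and $E[XX']$ is nonsingular. Let $F(y|x)$ and $Q(u|x)$ be the conditional distribution and quantile functions. Write $Y=Q(U|X)$, with $U$ uniform and independent of $X$.

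A policy that moves the covariate distribution to a distribution $G$ on $\mathcal X$ and leaves $F$ unchanged produces the outcome distribution
$$F^G(y)=\int F(y|x)\,dG(x).$$
To exchange conditional distributions between groups, one applies what follows to each group.

**2.2. The conditional model.** Fix a window $R=\mathcal U\times\mathcal Y$, where $\mathcal U=[u_0,u_1]\subset(0,1)$ and $\mathcal Y=[y_0,y_1]$. Fix also $\kappa\in(0,1)$, which may be arbitrarily small, and define the closed convex cone
$$\mathcal K=\{k\in\mathbb R^p:\ x'k\ge\kappa|k|\ \text{ for all }x\in\mathcal X\}.$$
Let $\Theta$ be the set of pairs $\theta=(\beta,\gamma)$ of curves $\beta:\mathcal U\to\mathbb R^p$ and $\gamma:\mathcal Y\to\mathbb R^p$ whose increments lie in $\mathcal K$. Thus $x'\beta$ and $x'\gamma$ are nondecreasing, and their increments at different $x$ have bounded ratios. This is the bound on heteroscedasticity. The curves may jump or be flat.

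**Condition M.** *There is $\theta_0=(\beta_0,\gamma_0)\in\Theta$ such that, for all $x\in\mathcal X$ and $(u,y)\in R$,*
$$u\le F(y|x)\iff x'\beta_0(u)\le x'\gamma_0(y). \tag{2.1}$$

This form of (1.1) allows atoms in $Y$. The following examples satisfy it whenever their curves belong to $\Theta$. Here $e_1$ is the first unit vector.

**Example 1. Classical regression.** If $Y=X'\pi+V$ with $V$ independent of $X$, take $\gamma_0(y)=ye_1-\pi$ and $\beta_0(u)=Q_V(u)e_1$.

**Example 2. Quantile regression.** If $Q(u|x)=x'\beta_0(u)$, take $\gamma_0(y)=ye_1$. Replacing $y$ by an unknown increasing function gives quantile regression on an unknown scale.

**Example 3. Duration regression.** If $F(y|x)=\Lambda(t(y)-x'\pi)$, take $\gamma_0(y)=t(y)e_1-\pi$ and $\beta_0(u)=\Lambda^{-1}(u)e_1$. The proportional hazards model is one such case.

**Example 4. Distribution regression.** If $F(y|x)=\Lambda(x'\gamma_0(y))$, take $\beta_0(u)=\Lambda^{-1}(u)e_1$. The link need not be known.

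In the general case, $X'\beta_0(U)$ can be read as a latent wage with linear conditional quantiles. The observed wage is a monotone distortion of it, and the distortion may differ across workers.

**2.3. Estimators and confidence bands.** Put $a_\theta(u,y)=\gamma(y)-\beta(u)$, $a_0=a_{\theta_0}$, and $H_\theta(u,y)=\{x:x'a_\theta(u,y)\ge0\}$. Define
$$F_\theta(y|x)=u_0+\int_{\mathcal U}1\{x\in H_\theta(u,y)\}\,du,\qquad Q_\theta(u|x)=y_1-\int_{\mathcal Y}1\{x\in H_\theta(u,y)\}\,dy.$$
Then $\bar F:=F_{\theta_0}$ is $F$ truncated to $\mathcal U$, and $\bar Q:=Q_{\theta_0}$ is $Q$ truncated to $\mathcal Y$. Where truncation occurs, the model gives only inequalities. We record them with four functions:

- $F_\theta^-(y|x)$ equals $0$ off $H_\theta(u_0,y)$, and $F_\theta^+(y|x)$ equals $1$ on $H_\theta(u_1,y)$. Elsewhere each equals $F_\theta$.
- $Q_\theta^-(u|x)$ equals $-\infty$ on $H_\theta(u,y_0)$, and $Q_\theta^+(u|x)$ equals $+\infty$ off $H_\theta(u,y_1)$. Elsewhere each equals $Q_\theta$.

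Condition M implies $F^-_{\theta_0}\le F\le F^+_{\theta_0}$ and $Q^-_{\theta_0}\le Q\le Q^+_{\theta_0}$.

A half-space is a set $\{x:x'a\ge0\}$ or its complement. Let $\mathcal A$ be the class of intersections of three half-spaces. The discrepancy $D(\theta,P)$ is the supremum, over $A\in\mathcal A$, $u\in\mathcal U$, and $y\in\mathcal Y$, of the largest of
$$
\begin{aligned}
&P\big[1_A(X)\{F^-_\theta(y|X)-1(Y\le y)\}\big], &&P\big[1_A(X)\{1(Y\le y)-F^+_\theta(y|X)\}\big],\\
&P\big[1_A(X)\{1(Y<Q^-_\theta(u|X))-u\}\big], &&P\big[1_A(X)\{u-1(Y\le Q^+_\theta(u|X))\}\big].
\end{aligned}
$$
The first row contains distribution regression moments, and the second contains quantile regression moments.

A *minimum distance estimator* is any $\tilde\theta\in\Theta$ that minimizes $D(\cdot,P_n)$ to within $n^{-1/2}$. With independent random signs $\xi_i$, define
$$c_n=4E_\xi\sup_{A\in\mathcal A}\Big|\frac1n\sum_{i=1}^n\xi_i1_A(X_i)\Big|+\sqrt{\frac{\log(2/\alpha)}{2n}},\qquad \Theta_n=\{\theta\in\Theta:D(\theta,P_n)\le c_n\}.$$
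The confidence band for $F^G(y)$ is
$$\Big[\inf_{\theta\in\Theta_n}\int F^-_\theta(y|x)\,dG(x),\ \ \sup_{\theta\in\Theta_n}\int F^+_\theta(y|x)\,dG(x)\Big]. \tag{2.2}$$
If $\Theta_n$ is empty, so is the band, and the model is rejected.

**2.4. A one-step estimator.** Adding a constant pair $(c,c)$ to $\theta$, or multiplying $\theta$ by a positive number, leaves $H_\theta$ unchanged. Call $\theta$ *centered* if it is orthogonal to the constant pairs in $L^2(\mathcal U)\times L^2(\mathcal Y)$. Call it *normalized* if it also has $L^2$ norm one.

Let $A_\theta(y)=H_\theta(u_0,y)\setminus H_\theta(u_1,y)$ and $B_\theta(u)=H_\theta(u,y_1)\setminus H_\theta(u,y_0)$. Define the residual matrices
$$
\begin{aligned}
T_\beta(\theta,u)&=XX'\{u-1(Y\le Q_\theta(u|X))\}\,1\{X\in B_\theta(u)\},\\
T_\gamma(\theta,y)&=XX'\{1(Y\le y)-F_\theta(y|X)\}\,1\{X\in A_\theta(y)\}.
\end{aligned}
$$
A matrix kernel $K(u,y)$ defines an operator on pairs of curves by
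$$L(b,k)=\Big(\int_{\mathcal Y}K(u,y)\{b(u)-k(y)\}\,dy,\ \int_{\mathcal U}K(u,y)\{k(y)-b(u)\}\,du\Big). \tag{2.3}$$

Split the sample into halves, with empirical distributions $P^{(1)}$ and $P^{(2)}$, and put $h=n^{-1/4}$.

1. From the first half, compute a normalized minimum distance estimator $\tilde\theta$. Let $\nabla\tilde\beta$ and $\nabla\tilde\gamma$ be its difference quotients with step $h$, taken within the window.
2. Let $\tilde L$ be (2.3) with kernel $(2h)^{-1}P^{(1)}[XX'\{X'\nabla\tilde\gamma(y)\}1\{|X'a_{\tilde\theta}(u,y)|\le h\}]$. Let $\tilde\Pi$ be the $L^2$ projection on the span of $\tilde\theta$ and the constant pairs.
3. Form $\tilde\theta+(\tilde L+\tilde\Pi)^{-1}\tilde S$, where
$$\tilde S=\big(P^{(2)}[T_\beta(\tilde\theta,u)]\nabla\tilde\beta(u),\ \ P^{(2)}[T_\gamma(\tilde\theta,y)]\nabla\tilde\gamma(y)\big).$$
If the inverse does not exist, keep $\tilde\theta$.
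4. Exchange the halves and average the two results to obtain $\hat\theta$. Set $\hat F=F_{\hat\theta}$.

For a bootstrap draw, recompute the two correction terms with the $i$-th summand of $\tilde S$ multiplied by $\xi_i$. Add their average to $\hat\theta$ to obtain $\theta^*$, and use $F_{\theta^*}-\hat F$ in place of $\hat F-F$.

**2.5. Alternative approaches.** One could select among Examples 1–4 with a specification test, such as that of Rothe and Wied (2013). This helps only if one of them is correct. A fully nonparametric estimator avoids the choice, but with continuous covariates it cannot attain the rate in Condition D.

## 3. Limit Distribution and Inference Theory

**3.1. Conditions.** Dots denote derivatives, and $\|\cdot\|$ denotes the supremum norm.

**Condition C.**

*(a) The equivalence (2.1) holds on an open rectangle containing $R$. There the curves are continuously differentiable, with $x'\dot\beta_0>0$ and $x'\dot\gamma_0>0$ for $x\in\mathcal X$. On a neighborhood of $\mathcal Y$, the conditional density $f(y|x)$ exists and is bounded.*

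*(b) $X=(W',Z)'$, where the scalar $Z$ has a conditional density $g(z|w)$ that is bounded and uniformly continuous in $z\in\mathbb R$, uniformly in $w$. The $Z$-coordinate of $a_0(u,y)$ is nonzero on $R$.*

*(c) The matrices $E[XX'1\{F(y|X)\in\mathcal U\}]$ and $E[XX'1\{Q(u|X)\in\mathcal Y\}]$ are nonsingular for all $y\in\mathcal Y$ and $u\in\mathcal U$. For a nonempty compact interval $\mathcal Y_0\subset(y_0,y_1)$, we have $F(y|x)\in(u_0,u_1)$ on $\mathcal Y_0\times\mathcal X$.*

The regressors $W$ may be discrete. In Examples 2 and 4, part (b) requires the coefficient on $Z$ not to vanish on the window.

Let $N$ be the linear space of pairs $(b,k)$ of continuously differentiable curves such that
$$x'b(u)=x'k(y)\quad\text{whenever }x\in\mathcal X,\ (u,y)\in R,\text{ and }F(y|x)=u. \tag{3.1}$$
It contains $\theta_0$ and the constant pairs.

**Condition I.** *The space $N$ is spanned by $\theta_0$ and the constant pairs.*

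Lemma 3 shows that the matrix-valued measure $E[XX'1\{(U,Y)\in\cdot\}]$ has a continuous density on $R$. From now on, $K$ denotes this density and $L$ the corresponding operator (2.3).

**Lemma 1** (Identification of the curves). *Assume Conditions M and C. Suppose that $K$ has rank $p-1$ on a relatively open, connected set $O\subset R$ whose projections are $\mathcal U$ and $\mathcal Y$. If $a_0(u,y)$, $\dot\beta_0(u)$, and $\dot\gamma_0(y)$ are linearly independent at one point of $O$, then Condition I holds.*

**Examples 2 and 4 continued.** Suppose that the nonconstant covariates have a continuous density that is positive in the interior of a convex support. We can then take
$$O=\{(u,y)\in R:\ \min_xF(y|x)<u<\max_xF(y|x)\}.$$
In both examples, the three vectors are independent exactly when the vector of slope coefficients is not parallel to its derivative. Condition I therefore holds unless the slope vector keeps a fixed direction across the window.

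**3.2. Basic principles underlying the theory.** The model is nonlinear, but the curves that represent a given $F$ solve the linear equation (3.1). This lets us handle points where the curves are not identified.

Moments of $F_\theta$ and $Q_\theta$ are integrals of weighted half-space probabilities. The continuous regressor makes these smooth functions of $a_\theta(u,y)$. The moments are therefore differentiable in the supremum norm, with no smoothness required of the candidate curves.

Their derivative is $-L$. It is the sum of an invertible pointwise part and an integral operator that couples the two curves. The coupling is compact, so the problem is well posed modulo the finite-dimensional space $N$.

**3.3. Stability and uniform inference.** Our first result concerns the population. It does not use Condition I.

**Theorem 1** (Stability). *Under Conditions M and C, there is a constant $C$ such that, for every $\theta\in\Theta$,*
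$$\|F_\theta-\bar F\|+\|Q_\theta-\bar Q\|\le C\,D(\theta,P).$$
*If $\theta$ is centered, then also $\operatorname{dist}(\theta,N)\le C\|\theta\|D(\theta,P)$.*

**Theorem 2** (Finite-sample bands of parametric width).

*(a) Under Condition M, for every $n$, we have $\theta_0\in\Theta_n$ with probability at least $1-\alpha$. On this event, (2.2) covers $F^G(y)$ for all $y\in\mathcal Y$ and all distributions $G$ on $\mathcal X$.*

*(b) Under Conditions M and C, there is a constant $C$ such that, uniformly in $\theta\in\Theta$,*
$$\|F_\theta-\bar F\|+\|Q_\theta-\bar Q\|\le C\,D(\theta,P_n)+O_P(n^{-1/2}). \tag{3.2}$$
*In particular, $F_{\tilde\theta}-F=O_P(n^{-1/2})$ uniformly on $\mathcal Y_0\times\mathcal X$. The width of (2.2) is $O_P(n^{-1/2})$ uniformly in $y\in\mathcal Y_0$ and $G$.*

Coverage is uniform over the model, and it allows the policy to be chosen after seeing the data. The constants in the rates depend on $P$, $R$, and $\kappa$.

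**3.4. Functional central limit theorem and resampling.** Normalize $\theta_0$, let $\Pi$ be the $L^2$ projection on $N$, and put
$$\psi=\big(T_\beta(\theta_0,u)\dot\beta_0(u),\ T_\gamma(\theta_0,y)\dot\gamma_0(y)\big).$$

Consider paths $P_\tau$ through $P$ that satisfy Condition M, keep the covariate distribution fixed, and are differentiable in quadratic mean. An estimator is *regular* if its $\sqrt n$-scaled error has the same limit law under $P_{\tau/\sqrt n}$ for every such path and every $\tau$.

**Theorem 3** (Limit distribution and bootstrap). *Under Conditions M, C, and I,*
$$\sqrt n(\hat\theta-\theta_0)=(L+\Pi)^{-1}\sqrt n\,P_n\psi+o_P(1)\Rightarrow(\mathbb b,\mathbb k)$$
*in the supremum norm, where the limit is a centered Gaussian process with continuous paths. Moreover, in $\ell^\infty(\mathcal Y_0\times\mathcal X)$,*
$$\sqrt n\{\hat F(y|x)-F(y|x)\}\Rightarrow\zeta(y,x):=\frac{x'\{\mathbb k(y)-\mathbb b(F(y|x))\}}{x'\dot\beta_0(F(y|x))}. \tag{3.3}$$
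*The estimator $\hat F$ is regular, and the bootstrap of Section 2.4 consistently estimates the law of $\zeta$.*

Display (3.3) is Condition D of CFM on $\mathcal Y_0$. The continuous mapping theorem and the delta method, applied as in their paper, give the following.

**Corollary 1** (Counterfactual distributions). *Under Conditions M, C, and I, for any fixed distribution $G$ on $\mathcal X$,*
$$\sqrt n\Big\{\int\hat F(y|x)\,dG(x)-F^G(y)\Big\}\Rightarrow\int\zeta(y,x)\,dG(x)\quad\text{in }\ell^\infty(\mathcal Y_0),$$
*jointly over finitely many $G$. The bootstrap is valid for these processes and for their Hadamard differentiable functionals.*

**3.5. Transformation models.** The last result shows that regular estimation can be impossible without Condition I. It applies to Examples 1 and 3.

**Theorem 4** (No regular estimator). *Let $F(y|x)=\Lambda(t(y)-x'\pi)$, where $\Lambda$ and $t$ are twice continuously differentiable with positive derivatives, and assume Condition C. Then Condition I fails. For any $(y_*,x_*)\in\mathcal Y_0\times\mathcal X$, there is no regular estimator of $F(y_*|x_*)$.*

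Such a distribution has a continuum of inequivalent representations, and each can be perturbed in different directions. The multiplicity is a form of the classical fact that addition admits inequivalent alignment nomograms (see Gronwall, 1912). Theorem 2 applies at these distributions without change.

## 4. Conclusion

The four regressions used in counterfactual analysis belong to one model, in which coefficients vary with both the rank and the level of the outcome. Under Condition C, working in this model costs nothing in the rate of convergence. Under Condition I as well, Gaussian and bootstrap inference remain available.

We do not claim that the one-step estimator is efficient, and we give no fast algorithm for the nonconvex minimum distance problem. By (3.2), however, any fit with sample discrepancy $O_P(n^{-1/2})$ attains the parametric rate, however it was found.

## Appendix A. Auxiliary Results

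Probabilities are outer probabilities where necessary, and $C$ denotes a constant that may change from line to line.

A class $\mathcal F$ with envelope $J$ is of *VC type* if its $L^2(\mu)$ covering numbers at radius $\epsilon\|J\|_{\mu,2}$ are at most $(M/\epsilon)^v$ for all probability measures $\mu$, where $M\ge e$. Indicators of half-spaces are of VC type. So is any uniformly bounded family that is monotone in a real index, with constants that do not depend on the family. Finite sums and products of bounded classes preserve the property. We use four standard facts.

**(A1)** For a VC type class, $E\|P_n-P\|_{\mathcal F}\le C\|J\|_{P,2}\,n^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

**(A2)** If also $J=1$ and $P\phi^2\le\sigma^2\le1$ for all $\phi\in\mathcal F$, then
$$E\|P_n-P\|_{\mathcal F}\le C\{\sigma\sqrt{\log(M/\sigma)/n}+\log(M/\sigma)/n\}$$
(van der Vaart and Wellner, 2011, Theorem 2.1).

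**(A3)** For any class with $|\phi|\le1$ and $P\phi^2\le\sigma^2$, with probability at least $1-e^{-r}$,
$$\|P_n-P\|_{\mathcal F}\le2E\|P_n-P\|_{\mathcal F}+C(\sigma\sqrt{r/n}+r/n)$$
(Bousquet, 2002).

**(A4)** On a Banach space, the sum of an invertible operator and a compact operator has finite-dimensional kernel and closed range. It is invertible if it is injective (the Riesz–Schauder theorem).

## Appendix B. Representations and Linearization

Conditions M and C are in force in this appendix.

**B.1. Notation.** Call $(x,u,y)\in\mathcal X\times R$ *incident* if $x'a_0(u,y)=0$. By C(a), this is equivalent to $F(y|x)=u$, and also to $Q(u|x)=y$.

For each $x$, the incident pairs form an increasing arc with $du/dy=f(y|x)=x'\dot\gamma_0(y)/x'\dot\beta_0(u)$. By C(c), this arc passes through the interior of $R$. Hence, if continuous curves satisfy (3.1) for a dense set of $x$, they satisfy it for all $x\in\mathcal X$.

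A *section* of $\mathcal X$ is a nonempty set $\{z:(w,z)\in\mathcal X\}$. Almost every section has diameter at least $1/\sup g$. By compactness, every section does.

Let $\mathcal X_1$ consist of the points of $\mathcal X$ that are interior to their section. It has probability one because $g$ is continuous. Suppose that $(x,u,y)$ is incident and $x\in\mathcal X_1$. By C(b), for $(\tilde u,\tilde y)\in R$ near $(u,y)$, we can restore incidence by changing only the $Z$-coordinate of $x$. The new point lies in $\mathcal X_1$ and is continuously differentiable in $(\tilde u,\tilde y)$. We call this *sliding* $x$.

Call $(\beta,\gamma)\in N$ *positive* if $x'\dot\beta$ and $x'\dot\gamma$ are positive for all $x\in\mathcal X$.

**B.2. The space of representations.**

**Lemma 2.** *(i) Any pair of functions that satisfies (3.1) for $x\in\mathcal X_1$ belongs to $N$.*

*(ii) Every element of $N\cap\Theta$ is a constant pair or is positive.*

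*(iii) Let $\theta\in N$, and suppose that $x'\dot\beta/x'\dot\beta_0$ and $x'\dot\gamma/x'\dot\gamma_0$ are at least $c>0$. Then $x'a_\theta$ and $x'a_0$ have the same sign on $\mathcal X\times R$, and $|x'a_\theta|\ge c|x'a_0|$.*

**Proof.** (i) Fix $\bar y\in\mathcal Y$. By C(c), there are linearly independent $x_1,\dots,x_p\in\mathcal X_1$ with $u_j^*:=F(\bar y|x_j)\in\mathcal U$. Slide $x_j$ to the point $x_j(y)$ that is incident with $(u_j^*,y)$. For $y$ near $\bar y$, the equations
$$x_j(y)'k(y)=x_j(y)'b(u_j^*),\qquad j=1,\dots,p,$$
form a nonsingular linear system with continuously differentiable coefficients. So $k$ is continuously differentiable. The same argument applies to $b$. Since $\mathcal X_1$ is dense in $\mathcal X$, (3.1) holds for all $x$.

(ii) Differentiating (3.1) along an arc gives
$$x'\dot\beta(u)f(y|x)=x'\dot\gamma(y) \tag{B.1}$$
at incident points. Both derivatives lie in $\mathcal K$, so at such points $\dot\beta(u)=0$ if and only if $\dot\gamma(y)=0$. By C(c), every $u$ is incident with some $y$ and some $x\in\mathcal X_1$, and likewise for every $y$.

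If $\dot\beta(u)=0$, then $\dot\gamma(y)=0$ for such a $y$. Sliding $x$ with $y$ fixed shows that $\dot\beta$ vanishes near $u$. The zero set of $\dot\beta$ is therefore open and closed. If it is empty, then $\dot\gamma$ never vanishes either, and the pair is positive. Otherwise both curves are constant. They are then equal by (3.1), because $\mathcal X$ spans $\mathbb R^p$.

(iii) Suppose that $x'a_0(u,y)>0$. By C(c), $x'a_0(u_1,y_0)<0$. So there is an incident $(x,\tilde u,\tilde y)$ with $\tilde u\ge u$ and $\tilde y\le y$. By (3.1),
$$x'a_\theta(u,y)=x'\{\gamma(y)-\gamma(\tilde y)\}+x'\{\beta(\tilde u)-\beta(u)\}.$$
Each term is at least $c$ times the corresponding nonnegative term for $\theta_0$. The negative case is symmetric, and the zero case is (3.1). □

**B.3. The operator.** For $a$ with $a_Z\ne0$, let $z_a=-W'a_W/a_Z$ and $x_a=(W',z_a)'$. For a vector $\phi$ of polynomials, C(b) implies that
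$$\Phi_\phi(a)=E[\phi(X)1\{X'a\ge0\}]$$
is continuously differentiable on $\{a_Z\neq0\}$, with derivative $E[\phi(x_a)x_a'\,g(z_a|W)]/|a_Z|$. It is locally constant wherever $x'a$ has no zero in $\mathcal X$. Let $\mathcal G$ be the union of these two open sets of vectors $a$.

If $\theta\in N$ is positive, then $a_\theta(R)\subset\mathcal G$. Otherwise some $x'a_\theta(u,y)$ would vanish on a whole section. By Lemma 2(iii), so would $x'a_0(u,y)$, contradicting C(b).

**Lemma 3.** *For positive $\theta\in N$, let $K(u,y)$ be the derivative of $\Phi_\phi$ at $a_\theta(u,y)$, where $\phi(x)=xx'\dot\gamma(y)$. Then $K$ is the continuous density of $E[XX'1\{(U,Y)\in\cdot\}]$ on $R$, and so does not depend on $\theta$.*

*On the space of bounded measurable pairs, $L$ has the finite-dimensional kernel $N$, and $\|L\rho\|\ge c\operatorname{dist}(\rho,N)$ for some $c>0$. The operator $L+\Pi$ is invertible, and its inverse maps continuous pairs to continuous pairs.*

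**Proof.** Continuity of $K$ follows from $a_\theta(R)\subset\mathcal G$. Along $a=a_\theta(u,y)$, at points with $x_a\in\mathcal X$, we have
$$|\partial z_a/\partial y|=x_a'\dot\gamma(y)/|a_Z|,\qquad |\partial z_a/\partial u|=x_a'\dot\beta(u)/|a_Z|.$$
Each pair $(x,u)$ is incident with at most one $y$. Changing variables from $y$ to $z$ therefore gives, for bounded measurable $m$,
$$\int_{\mathcal Y}m(y)K(u,y)\,dy=E\big[XX'\,m(Q(u|X))\,1\{Q(u|X)\in\mathcal Y\}\big].$$
This proves the first claim. Changing variables from $u$ to $z$ and using (B.1) gives
$$\int_{\mathcal U}K(u,y)\,du=E[XX'f(y|X)1\{F(y|X)\in\mathcal U\}].$$

Thus $\int K\,dy$ and $\int K\,du$ are continuous and, by C(c), positive definite. So the pointwise part of (2.3) is invertible. The remaining part has a continuous kernel. It maps into the continuous pairs and is compact by the Arzelà–Ascoli theorem. Hence (A4) applies.

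If $\rho=(b,k)\in N$, the formula for $K$ gives
$$K(u,y)\{k(y)-b(u)\}=0, \tag{B.2}$$
so $L\rho=0$. Conversely, any $\rho$ in the kernel is continuous, and
$$\langle\rho,L\rho\rangle=E\big[\{X'k(Y)-X'b(U)\}^2\,1\{(U,Y)\in R\}\big]. \tag{B.3}$$
When this vanishes for a continuous pair, (3.1) holds for almost every $x$, hence for all $x$. Lemma 2(i) then gives $\rho\in N$. The lower bound on $\|L\rho\|$ follows because the range is closed.

The projection $\Pi$ has finite rank and maps into the continuous pairs. So $\rho$ is continuous whenever $(L+\Pi)\rho$ is. If $(L+\Pi)\rho=0$, then (B.3) gives $\rho\in N$ and $\Pi\rho=0$, so $\rho=0$. Invertibility follows from (A4). □

**B.4. Linearization.**

**Lemma 4.** *Let $\theta_*=(\beta_*,\gamma_*)\in N$ be positive. Let $\theta_m\in\Theta$ and $\bar\theta_m\in N$ both converge uniformly to $\theta_*$, and put $\delta_m=\|\theta_m-\bar\theta_m\|$. Then*
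$$\|F_{\theta_m}-\bar F\|+\|Q_{\theta_m}-\bar Q\|=O(\delta_m),$$
*and, in the supremum norm,*
$$\big(P[T_\beta(\theta_m,u)]\dot\beta_*(u),\ P[T_\gamma(\theta_m,y)]\dot\gamma_*(y)\big)=-L(\theta_m-\bar\theta_m)+o(\delta_m).$$

**Proof.** Drop the index $m$. Since $N$ is finite-dimensional, the derivatives of $\bar\theta$ converge uniformly. So Lemma 2(iii) eventually applies to $\bar\theta$ with a fixed $c$. Consequently
$$I(x,u,y):=1\{x'a_\theta\ge0\}-1\{x'a_{\bar\theta}\ge0\}=1\{x'a_\theta\ge0\}-1\{x'a_0\ge0\},$$
and $I$ vanishes unless $|x'a_0(u,y)|\le C\delta$. We have
$$F_\theta-\bar F=\int_{\mathcal U}I\,du,\qquad\bar Q-Q_\theta=\int_{\mathcal Y}I\,dy.$$
The first claim follows because $x'\dot\beta_0$ and $x'\dot\gamma_0$ are bounded away from zero.

Fix $y$. Outside the set where $|x'a_0(u_j,y)|\le C\delta$ for $j=0$ or $1$, we have
$$(F-F_\theta)1_{A_\theta(y)}=\bar F-F_\theta.$$
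The exceptional set has probability $O(\delta)$ by C(b). On it, both sides are $O(\delta)$ by C(a). Hence
$$P[T_\gamma(\theta,y)]\dot\gamma_*(y)=-\int_{\mathcal U}E[XX'\dot\gamma_*(y)\,I]\,du+O(\delta^2).$$

Now fix $u$. Outside the set where $|x'a_0(u,y_j)|\le C\delta$ for $j=0$ or $1$, there are two cases. Either $x\notin B_\theta(u)$ and $I(x,u,\cdot)=0$, or $x\in B_\theta(u)$ and $Q(u|x)=\bar Q(u|x)$. In the second case, (B.1) and continuity of the derivatives give
$$x'\dot\beta_*(u)\{u-F(Q_\theta|x)\}=x'\dot\gamma_*(Q)(Q-Q_\theta)+o(\delta)=\int_{\mathcal Y}x'\dot\gamma_*(y)\,I\,dy+o(\delta).$$
The exceptional set again contributes $O(\delta^2)$. Hence
$$P[T_\beta(\theta,u)]\dot\beta_*(u)=\int_{\mathcal Y}E[XX'\dot\gamma_*(y)\,I]\,dy+o(\delta).$$

The expectation inside both integrals is $\Phi_\phi(a_\theta)-\Phi_\phi(a_{\bar\theta})$, with $\phi(x)=xx'\dot\gamma_*(y)$. Since $a_{\theta_*}(R)$ is a compact subset of $\mathcal G$, this equals $K(a_\theta-a_{\bar\theta})+o(\delta)$. All remainders are uniform on $R$. Comparison with (2.3) completes the proof. □

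**B.5. Proof of Lemma 1.** Let $(b,k)\in N$. On $O$, the kernel of $K$ is spanned by $a_0$. So (B.2) gives $k(y)-b(u)=\lambda(u,y)a_0(u,y)$, with $\lambda$ continuously differentiable.

Each point of $O$ has an incident $x$, which is orthogonal to $a_0$ but not to $\dot\beta_0$ or $\dot\gamma_0$. So $a_0$ is parallel to neither. In the identity $\dot k(y)=\lambda_ya_0+\lambda\dot\gamma_0(y)$, the coefficients are therefore uniquely determined and continuously differentiable in $u$. Differentiating in $u$ gives
$$0=\lambda_{yu}\,a_0-\lambda_y\dot\beta_0+\lambda_u\dot\gamma_0.$$
Near the point of linear independence, $\lambda$ is thus constant. After subtracting a multiple of $\theta_0$ and a constant pair, we may assume that $b$ and $k$ vanish on the two sides of a small rectangle in $O$.

Let $I_1\times I_2\subset O$ be any rectangle such that $b$ vanishes on a subinterval of $I_1$. For $y\in I_2$, the vector $k(y)$ is parallel to $a_0(u,y)$ for all $u$ in that subinterval. The direction of $a_0$ changes with $u$, so $k=0$ on $I_2$. By symmetry, $b=0$ on $I_1$.

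The points of $O$ near which both curves vanish thus form a nonempty set that is open and closed in $O$. It equals $O$, and so $b=k=0$. □

## Appendix C. Stability and Confidence Bands

**C.1. Proof of Theorem 1.** Centering and rescaling leave $F_\theta$, $Q_\theta$, and $D$ unchanged. Also $D(0,P)>0$ by C(c). It therefore suffices to consider centered $\theta$ with $\|\theta\|=1$. Put
$$e(\theta)=\|F_\theta-\bar F\|+\|Q_\theta-\bar Q\|+\operatorname{dist}(\theta,N).$$
Suppose that $D(\theta_m,P)/e(\theta_m)\to0$ along some sequence. Since $e$ is bounded, $D(\theta_m,P)\to0$.

*Step 1: convergence to a positive representation.* Choose a basis of $\mathbb R^p$ from $\mathcal X$. The inner products of the curves with these vectors are bounded and monotone. By Helly's theorem, a subsequence converges at every point to some $\theta_*\in\Theta$.

Suppose that $x'a_0(u,y)<0<x'a_{\theta_*}(u,y)$ at some point of $\mathcal X\times R$. The set $A_m=H_{\theta_m}(u,y)\setminus H_{\theta_0}(u,y)$ belongs to $\mathcal A$, and on it $F^-_{\theta_m}\ge u>F$. For large $m$ it contains a fixed neighborhood of $x$, which has positive probability. This contradicts $D(\theta_m,P)\to0$. The opposite signs are excluded in the same way, using $F^+_{\theta_m}$.

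Now take an incident point with $x\in\mathcal X_1$. Small changes in the $Z$-coordinate give $x'a_0$ either sign, so $x'a_{\theta_*}=0$. By Lemma 2(i), $\theta_*\in N$.

The limit is thus continuous, and monotonicity makes the convergence uniform. So $\theta_*$ is centered and has norm one. By Lemma 2(ii), it is positive.

*Step 2: the local bound.* Let $\bar\theta_m$ be a point of $N$ nearest to $\theta_m$, at distance $\delta_m$. Then $\bar\theta_m\to\theta_*$, and Lemma 4 gives $e(\theta_m)=O(\delta_m)$.

By polarization, each entry of $xx'$ is a linear combination of squares of linear forms. On $\mathcal X$, it is therefore an integral of half-space indicators against a finite signed measure. Moreover, $F_\theta^\pm=F_\theta$ on $A_\theta(y)$, $Q_\theta^\pm=Q_\theta$ on $B_\theta(u)$, and $Y$ has no conditional atoms in $\mathcal Y$. It follows that
$$\|PT_\beta(\theta,\cdot)\|+\|PT_\gamma(\theta,\cdot)\|\le CD(\theta,P). \tag{C.1}$$
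Lemmas 3 and 4 now yield
$$c\,\delta_m\le\|L(\theta_m-\bar\theta_m)\|\le CD(\theta_m,P)+o(\delta_m).$$
So $e(\theta_m)=O(D(\theta_m,P))$, a contradiction. □

**C.2. Sampling error.** The surfaces $Q_\theta(u|\cdot)$ depend on the whole curve $\gamma$, so (A1) does not apply to them directly.

**Lemma 5.** *Under Conditions M and C, for each $\epsilon>0$, uniformly in $\theta\in\Theta$,*
$$|D(\theta,P_n)-D(\theta,P)|\le\epsilon\|Q_\theta-\bar Q\|+O_P(n^{-1/2}).$$

**Proof.** Take $\epsilon\le1$. The functions $F^\pm_\theta(y|\cdot)$ are mixtures of half-space indicators, so (A1) controls the first two moments in $D$. It also controls the other two when $Q_\theta$ is replaced by $\bar Q$, which is monotone in $u$. It remains to bound $(P_n-P)\phi$ for
$$\phi=1_A(X)\{1(Y\le Q_\theta(u|X))-1(Y\le\bar Q(u|X))\},$$
where $A$ is an intersection of four half-spaces and the first inequality may be strict.

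Fix $\delta\in[n^{-1/2},2(y_1-y_0)]$ and $v\in\mathcal U$. Consider the functions $\phi$ with $\|Q_\theta-\bar Q\|\le\delta$ and $|u-v|\le\delta$. Since $\bar Q$ is Lipschitz in $u$, they vanish outside
$$S=\{Y\in\mathcal Y,\ |Y-\bar Q(v|X)|\le C\delta\},$$
and $P(S)\le C\delta$.

Partition $\mathcal Y$ into $J\le C/(\epsilon\delta)$ intervals of length at most $\epsilon\delta$, with endpoints $t_j$. Almost surely no observation equals an endpoint. For $Y\in(t_{j-1},t_j)$,
$$1\{X\notin H_\theta(u,t_j)\}\le1(Y<Q_\theta)\le1(Y\le Q_\theta)\le1\{X\notin H_\theta(u,t_{j-1})\}.$$
Substitute these bounds into $\phi$ and multiply by $1_S$ to obtain $\phi^-\le\phi\le\phi^+$. For each $x$, the two bounds differ on at most one interval. Hence $P(\phi^+-\phi^-)\le C\epsilon\delta$.

Let $S_j=S\cap\{t_{j-1}<Y<t_j\}$. Restricted to $S_j$, the functions $\phi^\pm$ form a VC type class with envelope $1_{S_j}$ and constants that depend only on $p$. By (A1) and the Cauchy–Schwarz inequality,
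$$E\sup|(P_n-P)\phi^\pm|\le C\sum_{j\le J}\sqrt{P(S_j)/n}\le C\sqrt{JP(S)/n}\le C(\epsilon n)^{-1/2}.$$

Apply (A3) with $r=2\log n$, and use $\sqrt{\delta\log n/n}\le\epsilon\delta+\log n/(\epsilon n)$. With probability at least $1-n^{-2}$,
$$\sup|(P_n-P)\phi|\le C\epsilon\delta+C_\epsilon n^{-1/2},$$
where $C$ does not depend on $\epsilon$. Take a union bound over $\delta=2^in^{-1/2}$ and over $v$ in a grid of mesh $\delta$. There are $O(\sqrt n)$ such pairs. For each $\theta$, use the smallest of these $\delta$ that is at least $\|Q_\theta-\bar Q\|$. Rescaling $\epsilon$ completes the proof. □

**C.3. Proof of Theorem 2.** (a) We have $1(Y<Q(u|X))\le1(U\le u)\le1(Y\le Q(u|X))$. So $D(\theta_0,P_n)$ is at most the larger of
$$\sup_{A,y}|P_n[1_A(X)\{1(Y\le y)-F(y|X)\}]|,\qquad\sup_{A,u}|P_n[1_A(X)\{1(U\le u)-u\}]|.$$

Condition on the covariates, so that the summands are independent and centered. Symmetrization bounds the mean of each supremum by twice the mean of its version with random signs. After sorting by $Y_i$ or $U_i$, the supremum over the threshold is a maximum of partial sums. Lévy's maximal inequality removes it at the cost of another factor of two.

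Each mean is therefore at most the first term of $c_n$. Changing one $U_i$ changes each supremum by at most $1/n$. By the bounded differences inequality, each exceeds $c_n$ with probability at most $\alpha/2$. Coverage follows from $F^-_{\theta_0}\le F\le F^+_{\theta_0}$.

(b) Combine Theorem 1 with Lemma 5, taking $\epsilon=1/(2C)$. This gives (3.2). Both $c_n$ and $D(\theta_0,P_n)$ are $O_P(n^{-1/2})$ by (A1). So $F_\theta-\bar F=O_P(n^{-1/2})$ uniformly over $\Theta_n\cup\{\tilde\theta\}$.

On $\mathcal Y_0\times\mathcal X$, we have $\bar F=F$, with values in a compact subset of $(u_0,u_1)$. With probability tending to one, all these $F_\theta$ then take values in $(u_0,u_1)$ on that set, where they equal $F^\pm_\theta$. The claims follow. □

## Appendix D. Limit Theory

**D.1. Proof of Theorem 3.**

*Step 1: the initial estimator.* Theorem 2 and Lemma 5 give $D(\tilde\theta,P)=O_P(n^{-1/2})$. By Theorem 1, Condition I, and centering, $\tilde\theta/\|\tilde\theta\|$ is within $O_P(n^{-1/2})$ of a multiple of $\theta_0$. Monotonicity makes the multiple positive with probability tending to one. After normalization,
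$$\|\tilde\theta-\theta_0\|=O_P(n^{-1/2}).$$
Both pairs are centered and have unit $L^2$ norm, so $\Pi(\tilde\theta-\theta_0)=O_P(n^{-1})$.

Since $h\to0$ and $h\sqrt n\to\infty$, the difference quotients converge uniformly to $\dot\beta_0$ and $\dot\gamma_0$. By (A1), the kernel of $\tilde L$ differs from its population version by $O_P(n^{-1/2}/h)$. By C(b), that version converges uniformly to $K$. Thus $\tilde L+\tilde\Pi\to L+\Pi$ in operator norm, in probability. By Lemma 3, the inverses converge too.

*Step 2: the expansion.* Condition on the first half of the sample. The entries of $T_\beta(\tilde\theta,u)$ and $T_\gamma(\tilde\theta,y)$ are sums and products of fixed bounded functions and bounded families monotone in the index. They form VC type classes with constants that do not depend on $\tilde\theta$.

Their $L^2(P)$ distance from the corresponding entries at $\theta_0$ tends to zero uniformly, by Lemma 4 and the bounds on $f$ and $g$. Also $PT_\beta(\theta_0,u)=PT_\gamma(\theta_0,y)=0$. By (A2), for either matrix $T$,
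$$P^{(2)}T(\tilde\theta)=PT(\tilde\theta)+P^{(2)}T(\theta_0)+o_P(n^{-1/2}).$$
This is $O_P(n^{-1/2})$ by (C.1) and (A1). We may therefore replace the difference quotients in $\tilde S$ by the true derivatives. Lemma 4, with $\bar\theta_m=\theta_*=\theta_0$, then gives
$$\tilde S=-L(\tilde\theta-\theta_0)+P^{(2)}\psi+o_P(n^{-1/2}).$$

Since $(L+\Pi)^{-1}L=I-\Pi$, the updated pair equals $\theta_0+(L+\Pi)^{-1}P^{(2)}\psi+o_P(n^{-1/2})$. Averaging over the two halves gives the expansion.

The coordinates of $\psi$ form a bounded VC type class, which is Donsker. They are continuous in their index in $L^2(P)$, so the Gaussian limit has continuous paths. By Lemma 3, $(L+\Pi)^{-1}$ preserves continuity.

*Step 3: the conditional distribution.* This step adapts Lemma 8 of CFM (2009). Let $\rho_\tau\to(b,k)$ uniformly as $\tau\downarrow0$, with $(b,k)$ continuous. Write $F=F(y|x)$ for $(y,x)\in\mathcal Y_0\times\mathcal X$. Uniformly in $(y,x)$ and bounded $s$,
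$$\tau^{-1}x'a_{\theta_0+\tau\rho_\tau}(F+\tau s,y)=x'\{k(y)-b(F)\}-s\,x'\dot\beta_0(F)+o(1).$$
When $|s|$ exceeds a fixed constant and $F+\tau s\in\mathcal U$, the left side has the sign of $-s$. Hence, uniformly,
$$\tau^{-1}(F_{\theta_0+\tau\rho_\tau}-F)\to\frac{x'\{k(y)-b(F)\}}{x'\dot\beta_0(F)}.$$
So $\theta\mapsto F_\theta$ is Hadamard differentiable at $\theta_0$, tangentially to the continuous pairs. The delta method gives (3.3).

*Step 4: the bootstrap.* The summands multiplied by $\xi_i$ have mean zero. Steps 1 and 2 therefore give
$$\sqrt n(\theta^*-\hat\theta)=(L+\Pi)^{-1}n^{-1/2}\sum_{i=1}^n\xi_i\psi_i+o_P(1).$$
For a Donsker class of centered functions, the multiplier process converges conditionally to the same limit as the empirical process (van der Vaart and Wellner, 1996, Theorem 2.9.6). Hadamard differentiable maps preserve this property (CFM, 2009, Lemma 6). Step 3 then proves bootstrap consistency.

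*Step 5: regularity.* Let $P_\tau$ be a path with score $\ell$ and normalized parameter $\theta_\tau$. Since $D(\theta_\tau,P_\tau)=0$, we have $D(\theta_\tau,P)=O(\tau)$. As in Step 1, $\theta_\tau-\theta_0=O(\tau)$ and $\Pi(\theta_\tau-\theta_0)=O(\tau^2)$.

The mean $P_\tau T(\theta_\tau)$ vanishes apart from the contribution of conditional atoms in $\mathcal Y$. These lie in $P$-null sets, so they contribute $o(\tau)$ uniformly. Differentiability in quadratic mean now gives $PT(\theta_\tau)=-\tau P[T(\theta_0)\ell]+o(\tau)$. By Lemma 4,
$$\theta_\tau-\theta_0=\tau(L+\Pi)^{-1}P[\psi\ell]+o(\tau).$$
By Le Cam's third lemma, the limit of $\sqrt n(\hat\theta-\theta_0)$ under $P_{\tau/\sqrt n}$ is shifted by $\tau(L+\Pi)^{-1}P[\psi\ell]$. The two shifts cancel. Step 3 transfers regularity to $\hat F$. □

**D.2. Proof of Theorem 4.** Write $s=t(y)$ and $v=\Lambda^{-1}(u)$. For small $|c|$, define
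$$\gamma^c(y)=(s+cs^2)e_1-(1+cs)\pi,\qquad\beta^c(u)=(v+cv^2)e_1+cv\pi.$$
Then
$$x'\{\gamma^c(y)-\beta^c(u)\}=(s-v-x'\pi)\{1+c(s+v)\}.$$
The second factor is positive on $R$, and $e_1$ is interior to $\mathcal K$. So each of these pairs belongs to $N\cap\Theta$ and satisfies (2.1). Condition C(b) implies $\pi_Z\neq0$. The $Z$-coordinate of $\beta^c$ is thus constant for $c=0$ and nonconstant otherwise, so Condition I fails.

Choose a neighborhood of $y_*$, with closure in $(y_0,y_1)$, on whose closure $F(y|x)\in(u_0,u_1)$ for all $x$. Let $\chi$ be twice continuously differentiable and supported in it. Add $\tau\chi(y)e_1$ to $\gamma^c$, and leave $F$ unchanged outside the support of $\chi$.

By the implicit function theorem, for small $\tau$ this defines a path that satisfies Condition M and is differentiable in quadratic mean. Along it, the derivative of $F(y|x)$ at $\tau=0$ is
$$r(y,x)=\frac{\dot\Lambda(s-x'\pi)\,\chi(y)}{1+c(2s-x'\pi)},$$
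and the score is $\ell_r=\partial_yr/f$.

Suppose that a regular estimator exists. The next argument is of the kind used by van der Vaart (1991). Take finitely many of these paths. Along a subsequence, the scaled estimation error and the normalized score sums converge jointly to some $(V,(\Delta_r))$. Regularity and Le Cam's third lemma give, for real $\omega$ and $\tau$,
$$E\exp\{i\omega V+\tau\Delta_r-\tau^2P\ell_r^2/2\}=e^{i\omega\tau r(y_*,x_*)}Ee^{i\omega V}.$$
Differentiating at $\tau=0$ yields $E[e^{i\omega V}\Delta_r]=i\omega\,r(y_*,x_*)Ee^{i\omega V}$. Fix $\omega\ne0$ with $Ee^{i\omega V}\ne0$. Taking linear combinations and applying the Cauchy–Schwarz inequality gives
$$|r(y_*,x_*)|\le C\,(P\ell_r^2)^{1/2} \tag{D.1}$$
for every $r$ in the linear span of the functions above. The constant depends only on the law of $V$. The inequality persists under uniform convergence of $r$ and $\partial_yr$.

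Taking repeated difference quotients in $c$ at zero, we obtain (D.1) for $\dot\Lambda\,\chi(y)(2s-x'\pi)^j$, for every $j\ge0$. Powers of $s$ can be absorbed into $\chi$. By induction on the degree, (D.1) holds for $\dot\Lambda\,\chi(y)\,q(x'\pi)$, for every polynomial $q$. Choosing $\chi(y_*)\ne0$ gives
$$|q(x_*'\pi)|^2\le C\,E[q(X'\pi)^2].$$
By the Weierstrass theorem, this extends to all continuous $q$. But $X'\pi$ has no atoms, so narrow continuous bumps at $x_*'\pi$ violate the inequality. □
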